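\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{EXISTENCE AND UNIQUENESS OF THE STEADY-STATE SCHMIDT--KALMAN FILTER FOR CONSTANT BIAS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the reduced-state (Schmidt--Kalman) filter for constant random biases has exactly one steady state, and that its gain is stabilizing. We assume a time-invariant, detectable and stabilizable model, with positive definite measurement-noise and bias covariances. The biases may be of any number and size, and they need not be observable. We give an iteration that converges globally to the steady state. We also show that the filter's own covariance recursion need not converge, and that uniqueness can fail for biases that vary in time.
\end{abstract}

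\section{Introduction}

A radar tracker is affected by constant quantities that it does not estimate, such as registration errors and unmodeled accelerations. A reduced-state filter accounts for them in its covariance and its gain without adding them to its state. Such a filter is often designed by dropping the time indices from its covariance recursion and solving the resulting algebraic equations. For the Kalman filter, a classical theorem justifies this practice: under detectability and stabilizability there is one solution, it is stabilizing, and the recursion converges to it. The usual proof rests on the monotonicity of the Riccati map, which the reduced-state recursion lacks.

In this paper, we determine which of these three conclusions survive. For constant biases the first two hold in every dimension, under Kalman's hypotheses on the bias-free model and for any positive definite bias covariance (Theorem \ref{main}). The steady-state gain is part of the Kalman gain for a fictitious problem in which the biases drift, and the main step is to show that the covariance of this drift is uniquely determined. The proof gives a globally convergent method for computing the gain and, for a scalar measurement, a Bode-type integral for it.

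The third conclusion is false. Under the same hypotheses the running filter is exponentially stable, and it converges if the biases are small or cannot be told apart from an offset of the state. There are nevertheless scalar models in which its covariance oscillates forever.

\section{The Steady-State Filter For Unknown Constant Bias}

The filter considered here is due to Schmidt \cite{Schmidt} and is also called the consider filter; see Jazwinski \cite{Jaz}. Novoselov et al.\ \cite{Nov} apply it to residual sensor biases. Chandrasekar et al.\ \cite{Chan} derive the covariance recursion for a general gain confined to a subspace. The work closest to ours is that of Mookerjee and Reifler \cite{MR}, for an unknown parameter in the dynamics, and of Serakos, Gray and Youssef \cite{SGY}, for a measurement bias. Both split the error into a noise part and a bias part, as we do, and both work out steady-state equations for the two-state $\alpha$-$\beta$ filter. We know of no earlier existence and uniqueness theorem for general matrices.

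We use the known fact that Schmidt's update is a full Kalman update followed by restoration of the bias covariance; see, for example, Zanetti and D'Souza \cite{ZD}. The new ingredient is inequality (\ref{key}). The standard Riccati facts that we need are listed in the Appendix as (R1)--(R4).

\subsection{Problem Statement}

The model contains the linear forms of the models in \cite{MR} and \cite{SGY}:
\begin{equation}
x(k+1)=\Phi x(k)+G\lambda +m(k),\qquad z(k)=Hx(k)+W\lambda +n(k). \label{model}
\end{equation}
The noises $m$ and $n$ are white with covariances $Q\geq 0$ and $N>0$. They are uncorrelated with each other, with $x(0)$ and with $\lambda$. The bias $\lambda\in\mathbb{R}^p$ is a constant random vector with covariance $\Lambda>0$, and all means have been subtracted. The filter is
\begin{equation*}
\widehat{x}(k+1|k+1)=\Phi\widehat{x}(k|k)+K\nu ,\qquad \nu =z(k+1)-H\Phi\widehat{x}(k|k).
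\end{equation*}
Write its error as $\varepsilon=x-\widehat{x}=\varepsilon^{(1)}+D\lambda$, with $\varepsilon^{(1)}$ uncorrelated with $\lambda$. We use this notation:\footnote{A prime is a transpose and a star is a conjugate transpose. Matrix inequalities are in the semidefinite order. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A matrix is stable if its eigenvalues lie in the open unit disc.}

\begin{center}
\begin{tabular}{||l|l||}
\hline\hline
$M$ & Covariance of $\varepsilon^{(1)}$ \\ \hline
$D$ & Sensitivity of the error to the bias \\ \hline
$S=M+D\Lambda D'$ & Total error covariance \\ \hline
$E$ & Sensitivity of the residual $\nu$ to the bias \\ \hline
$R$ & Covariance of $\nu$ \\ \hline
$L=I-KH$, $F=L\Phi$ & Update matrix and closed-loop matrix \\ \hline\hline
\end{tabular}
\end{center}

At each step the gain minimizes the updated $S$. Equivalently, it makes the updated error uncorrelated with $\nu$. One step $(M,D)\mapsto(M_+,D_+)$ is therefore
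\begin{equation}
\begin{gathered}
M^-=\Phi M\Phi'+Q,\qquad D^-=\Phi D+G,\qquad E=HD^-+W,\\
R=HM^-H'+N+E\Lambda E',\qquad K=(M^-H'+D^-\Lambda E')R^{-1},\\
M_+=FMF'+LQL'+KNK',\qquad D_+=D^--KE.
\end{gathered} \label{rec}
\end{equation}
The equation for the gain may also be written as
\begin{equation}
KN-LM^-H'=D_+\Lambda E'. \label{orth}
\end{equation}
A \emph{steady state} is a fixed point $(M,D)$ of (\ref{rec}) with $M\geq0$. This is the notion used in \cite{MR} and \cite{SGY}. It differs from minimizing the limiting error over all constant gains, a problem that we do not treat.

We make two assumptions.
\begin{description}
\item[(A1)] The pair $(\Phi,H)$ is detectable.
\item[(A2)] If $w\neq0$, $w^*\Phi=\mu w^*$, $|\mu|\geq1$ and $w^*Q=0$, then $\mu=1$ and $w^*G\neq0$.
\end{description}
If $(\Phi,Q^{1/2})$ is stabilizable, there is no such $w$, and (A2) holds for every $G$. The weaker form (A2) also admits a target that has an unknown acceleration and no process noise.

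\begin{theorem}
\label{main}
Let $Q\geq0$, $N>0$ and $\Lambda>0$, and assume (A1) and (A2). Then (\ref{rec}) has exactly one steady state, and its closed-loop matrix $F$ is stable.
\end{theorem}

\subsection{Solving The Steady-State Equations}

We prove Theorem \ref{main} in five steps.

\paragraph{Step 1. Every steady state is stabilizing.}
At a steady state, suppose that $w^*F=\mu w^*$ with $w\neq0$ and $|\mu|\geq1$. The equation for $M$ gives
\begin{equation*}
(1-|\mu|^2)\,w^*Mw=w^*LQL'w+w^*KNK'w .
\end{equation*}
The left side is nonpositive, so both terms on the right vanish. Hence $w^*K=0$, $w^*Q=0$ and $w^*\Phi=\mu w^*$. By (A2), $\mu=1$ and $w^*G\neq0$. But multiplying $D=\Phi D+G-KE$ by $w^*$ gives $w^*G=0$. This contradiction shows that $F$ is stable.

\paragraph{Step 2. Removing the invisible biases.}
Call $u\in\mathbb{R}^p$ \emph{invisible} if there is an $x$ with
\begin{equation}
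\Phi x+Gu=x,\qquad Hx+Wu=0. \label{invis}
\end{equation}
Such a bias cannot be told apart from a constant offset of the state. The invisible vectors form a subspace.

An invertible change of the coordinates of $\lambda$ does not alter $M$ or $K$. We may therefore arrange that $\Lambda=I$ and that the last coordinate vectors span the invisible subspace. Partition $G$, $W$, $D$ and $E$ accordingly, as in $G=[G_1\ G_2]$. There is a matrix $D_\circ$ with $\Phi D_\circ+G_2=D_\circ$ and $HD_\circ+W_2=0$. Substituting in (\ref{rec}), we get
\begin{equation}
E_2=H\Phi(D_2-D_\circ),\qquad (D_2)_+-D_\circ=F(D_2-D_\circ). \label{D2}
\end{equation}
By Step 1, every steady state has $D_2=D_\circ$ and $E_2=0$. The second group of biases then drops out of $R$ and $K$, so $(M,D_1)$ is a steady state of the model with bias matrices $G_1,W_1$. Conversely, setting $D_2=D_\circ$ extends any steady state of that smaller model.

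The smaller model satisfies (A2), since $w^*\Phi=w^*$ implies $w^*G_2=0$. If no bias remains, then $(\Phi,Q^{1/2})$ is stabilizable and (R3) finishes the proof. From here to the end of Step 5, we assume that $p\geq1$ and that \emph{only $u=0$ is invisible}. We again allow any $\Lambda>0$.

\paragraph{Step 3. A fictitious drift.}
Define the augmented matrices
\begin{equation*}
\Phi_a=\begin{bmatrix}\Phi&G\\0&I\end{bmatrix},\quad
H_a=\begin{bmatrix}H&W\end{bmatrix},\quad
Q_a=\begin{bmatrix}Q&0\\0&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\I\end{bmatrix},
\end{equation*}
and note that $\Phi_a'B=B$ and $Q_aB=0$. Pairs $(M,D)$ with $M\geq0$ correspond one-to-one to matrices $P\geq0$ with $B'PB=\Lambda$, through
\begin{equation*}
P=\begin{bmatrix}M+D\Lambda D'&D\Lambda\\ \Lambda D'&\Lambda\end{bmatrix}.
\end{equation*}
For any $P\geq0$, one step of the augmented Kalman filter is
\begin{gather*}
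X=\Phi_aP\Phi_a'+Q_a,\qquad R=H_aXH_a'+N,\\
K_a=XH_a'R^{-1}=\begin{bmatrix}K\\J\end{bmatrix},\qquad \mathcal{R}(P)=X-K_aRK_a'.
\end{gather*}
When $B'PB=\Lambda$, these $R$ and $K$ agree with (\ref{rec}), and $J=\Lambda E'R^{-1}$. The reduced-state filter replaces the block $J$ of the gain by zero. By (R1), its step is
\begin{equation*}
P_+=\mathcal{R}(P)+BJRJ'B',\qquad\text{where}\quad JRJ'=\Lambda-B'\mathcal{R}(P)B .
\end{equation*}
Hence $P\geq0$ is a steady state if and only if, for some symmetric $\Theta$,
\begin{equation}
P=\mathcal{R}(P)+B\Theta B' \label{ric}
\end{equation}
and $B'PB=\Lambda$. In that case
\begin{equation}
\Theta=JRJ'=\Lambda E'R^{-1}E\Lambda>0 . \label{pos}
\end{equation}
For the strict inequality, suppose that $Eu=0$. Then $D^-u=Du$, so $x=Du$ satisfies (\ref{invis}), and $u=0$.

Equation (\ref{ric}) is the Kalman steady-state equation for a bias that takes a random step of covariance $\Theta$ after each measurement. In terms of $X$ it is the equation in (R3), with process-noise covariance $Q_a+\Phi_aB\Theta B'\Phi_a'$. We check the hypotheses of (R3) for any $\Theta>0$.

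For detectability, let $\Phi_a\xi=\mu\xi$ and $H_a\xi=0$, with $\xi=(x,u)$ and $|\mu|\geq1$. If $u\neq0$, then $\mu=1$ and the real and imaginary parts of $u$ are invisible, which is excluded. So $u=0$, and $x=0$ by (A1).

For stabilizability, let $\xi^*\Phi_a=\mu\xi^*$, $\xi^*Q_a=0$ and $\xi^*\Phi_aB=0$, with $\xi=(w,y)$ and $|\mu|\geq1$. The last equation gives $y=0$. Then $w^*\Phi=\mu w^*$, $w^*G=0$ and $w^*Q=0$, so $w=0$ by (A2).

Thus (\ref{ric}) has exactly one solution $P(\Theta)\geq0$ for each $\Theta>0$, and its closed-loop matrix $A=(I-K_aH_a)\Phi_a$ is stable. Put
\begin{equation*}
\Gamma(\Theta)=B'P(\Theta)B\geq\Theta>0 .
\end{equation*}
The steady states are the matrices $P(\Theta)$ with $\Gamma(\Theta)=\Lambda$. It remains to show that $\Gamma$ is a bijection of the cone of positive definite matrices.

\paragraph{Step 4. The map $\Gamma$ is one-to-one.}
Take $\Theta_1,\Theta_2>0$, and attach the subscripts $1$ and $2$ to the corresponding $P$, $A$ and $\Gamma$. Let $\Delta=P_1-P_2$. By (R1), there are matrices $V_i\geq0$ such that $\mathcal{R}(P)\leq A_iPA_i'+V_i$ for all $P\geq0$, with equality at $P=P_i$. Together with (R2), this gives
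\begin{equation}
P_i-A_iP_iA_i'=V_i+B\Theta_iB',\qquad
\Delta-A_1\Delta A_2'=B(\Theta_1-\Theta_2)B'. \label{stein}
\end{equation}
If $\Theta_2\leq t\Theta_1$ with $t\geq1$, the same facts give $tP_1-P_2\geq A_1(tP_1-P_2)A_1'$. Iterating and using the stability of $A_1$, we obtain
\begin{equation}
\Theta_2\leq t\Theta_1,\quad t\geq1\qquad\Longrightarrow\qquad P_2\leq tP_1 . \label{comp}
\end{equation}
It follows that $P(\Theta)$ is continuous and nondecreasing, and that its range $\mathcal{X}$ does not depend on $\Theta$.

We now use the constancy of the bias. Since $XB=\Phi_aPB$ and $\mathcal{R}(P)=(I-K_aH_a)X$, we have $\mathcal{R}(P_i)B=A_iP_iB$. Multiplying (\ref{ric}) by $B$ gives $(I-A_i)P_iB=B\Theta_i$, that is,
\begin{equation}
(I-A_i)^{-1}B=P_iB\Theta_i^{-1}. \label{dc}
\end{equation}
Introduce the Cayley transforms $Y_i=(I-A_i)^{-1}-\frac12I$. For every matrix $Z$,
\begin{equation*}
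(I-A_i)^{-1}\left(Z-A_iZA_j'\right)(I-A_j')^{-1}=Y_iZ+ZY_j' .
\end{equation*}
Applying this to (\ref{stein}) and substituting (\ref{dc}), we get
\begin{align}
Y_iP_i+P_iY_i'&\geq P_iB\Theta_i^{-1}B'P_i, \label{acc}\\
Y_1\Delta+\Delta Y_2'&=P_1B\left(\Theta_2^{-1}-\Theta_1^{-1}\right)B'P_2. \label{syl}
\end{align}

The subspace $\mathcal{X}$ contains the range of $\Delta$. It contains the range of $B$ because $P_i\geq B\Theta_iB'$. It is invariant under $A_i$, and hence under $Y_i$, because $A_iP_iA_i'\leq P_i$. So (\ref{acc}) and (\ref{syl}) remain true when written in an orthonormal basis of $\mathcal{X}$. There each $P_i$ is invertible, and $P_i^{-1}$ will mean this inverse.

Multiply (\ref{syl}) by $P_1^{-1}$ on the left and by $P_2^{-1}\Delta$ on the right, and take the trace:
\begin{equation*}
\tr\left[(\Theta_2^{-1}-\Theta_1^{-1})(\Gamma_1-\Gamma_2)\right]
=\tr\left[P_1^{-1}Y_1\,\Delta P_2^{-1}\Delta\right]+\tr\left[Y_2'P_2^{-1}\,\Delta P_1^{-1}\Delta\right].
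\end{equation*}
The matrices $\Delta P_i^{-1}\Delta$ are positive semidefinite. By (\ref{acc}), the symmetric part of $P_i^{-1}Y_i$ is at least $\frac12B\Theta_i^{-1}B'$. Hence
\begin{multline}
\tr\left[(\Theta_2^{-1}-\Theta_1^{-1})(\Gamma_1-\Gamma_2)\right]\\
\geq\tfrac12\left\|P_2^{-1/2}\Delta B\,\Theta_1^{-1/2}\right\|_F^2
+\tfrac12\left\|P_1^{-1/2}\Delta B\,\Theta_2^{-1/2}\right\|_F^2 . \label{key}
\end{multline}
Also, multiplying (\ref{syl}) by $B'$ on the left and by $B$ on the right gives
\begin{equation}
\Gamma_1\left(\Theta_2^{-1}-\Theta_1^{-1}\right)\Gamma_2=B'Y_1(\Delta B)+(\Delta B)'Y_2'B. \label{back}
\end{equation}
If $\Gamma_1=\Gamma_2$, then (\ref{key}) gives $\Delta B=0$, and (\ref{back}) gives $\Theta_1=\Theta_2$.

\paragraph{Step 5. The map $\Gamma$ is onto.}
Since $\Gamma$ is continuous and one-to-one, its image is open by invariance of domain. Suppose that $\Gamma(\Theta_j)\to\Lambda>0$. The $\Theta_j$ are bounded because $\Theta_j\leq\Gamma(\Theta_j)$, and the $P(\Theta_j)$ are then bounded by (\ref{comp}). Along a subsequence they converge to $\Theta\geq0$ and $P\geq0$ satisfying (\ref{ric}) and $B'PB=\Lambda$. By (\ref{pos}), $\Theta>0$, and so $\Lambda=\Gamma(\Theta)$.

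The image is therefore both open and closed in the positive definite cone. The cone is connected, so $\Gamma$ is onto. This proves Theorem \ref{main}. \hfill$\square$

\subsection{Computing The Gain}

After Step 2, the gain is found by solving $\Gamma(\Theta)=\Lambda$. Denote the solution by $\overline{\Theta}$. Inequality (\ref{key}) says that $-\Gamma$ is a monotone operator in the variable $\Xi=\Theta^{-1}$. We can thus use the standard projected iteration for such operators \cite{BC}, and (\ref{key}) supplies its step size. For symmetric $Z$, let $[Z]_{\geq I}$ be obtained by raising to $1$ every eigenvalue that is less than $1$.

\begin{theorem}
\label{alg}
In the setting of Theorem \ref{main}, suppose that the invisible biases have been removed, that $p\geq1$, and that $\Lambda=I$. Let $\ell=\|\Gamma(I)\|$. From every $\Xi_0\geq I$, the iteration
\begin{equation}
\Xi_{j+1}=\left[\,\Xi_j+\ell^{-1}\left(\Gamma(\Xi_j^{-1})-I\right)\right]_{\geq I} \label{iter}
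\end{equation}
converges geometrically to $\overline{\Theta}^{-1}$.
\end{theorem}

\noindent\textit{Proof.} The bracket is the Frobenius projection onto the convex set $\{\Xi\geq I\}$. This set contains $\overline{\Theta}^{-1}$, since $\overline{\Theta}\leq\Gamma(\overline{\Theta})=I$. Put
\begin{equation*}
e_j=\Xi_j-\overline{\Theta}^{-1},\qquad\delta_j=\Gamma(\Xi_j^{-1})-I,\qquad\tau_j=-\tr(e_j\delta_j).
\end{equation*}
Apply (\ref{key}) with $\Theta_1=\Xi_j^{-1}$ and $\Theta_2=\overline{\Theta}$. Here $\Theta_i\leq I$, so $P_i\leq P(I)$ and $\Gamma_i\leq\ell I$. Moreover $P_i^{-1}\geq B\Gamma_i^{-1}B'$, because $P_i^{1/2}B\Gamma_i^{-1}B'P_i^{1/2}$ is an orthogonal projection. We obtain
\begin{equation}
\tau_j\geq\|\delta_j\|_F^2/\ell\qquad\text{and}\qquad\tau_j\geq\|\Delta B\|_F^2/\|P(I)\| . \label{two}
\end{equation}
The first bound gives
\begin{equation*}
\|e_{j+1}\|_F^2\leq\|e_j+\delta_j/\ell\|_F^2\leq\|e_j\|_F^2-\tau_j/\ell .
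\end{equation*}
So the iterates stay in a compact set of positive definite matrices, on which $Y_i$ and $\Gamma_i^{-1}$ are bounded. By (\ref{back}) and the second bound in (\ref{two}), $\tau_j\geq c\|e_j\|_F^2$ for some $c>0$ independent of $j$. Hence $\|e_{j+1}\|_F^2\leq(1-c/\ell)\|e_j\|_F^2$. \hfill$\square$

\medskip
It is suggested in \cite{SGY} that Bode's gain-phase relationship could bear on the design of this filter. For a scalar measurement it determines the steady state. In that case (\ref{pos}) shows that at most one bias remains after Step 2. Suppose that one does, and define
\begin{equation*}
\Pi(\zeta)=W+H(I-\zeta\Phi)^{-1}G,\qquad
\Sigma(\zeta)=N+\left\|H(I-\zeta\Phi)^{-1}Q^{1/2}\right\|^2 .
\end{equation*}
Let $\zeta_i$ be the zeros in the open unit disc, with multiplicity, of the polynomial $\Pi(\zeta)\det(I-\zeta\Phi)$.

\begin{theorem}
\label{bode}
In the setting of Theorem \ref{main}, with a scalar measurement and one bias that is not invisible, $\overline{\Theta}$ is the unique positive solution of
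\begin{equation}
\frac{\Lambda}{\Theta}=1+\sum_i\frac{1-|\zeta_i|^2}{|1-\zeta_i|^2}
+\frac1{2\pi}\int_{|\zeta|=1}\log\left(1+\frac{|1-\zeta|^2\,\Sigma(\zeta)}{\Theta\,|\Pi(\zeta)|^2}\right)\frac{|d\zeta|}{|1-\zeta|^2}. \label{int}
\end{equation}
\end{theorem}

\noindent\textit{Proof.} Take $\Theta=\overline{\Theta}$, and let $s(\zeta)=\zeta JH_a\Phi_a(I-\zeta A)^{-1}B$. This function is analytic on the closed disc. From $B'(I-\zeta A)=(1-\zeta)B'+\zeta JH_a\Phi_a$, we have
\begin{equation*}
s(\zeta)=1-(1-\zeta)B'(I-\zeta A)^{-1}B .
\end{equation*}
So $s(1)=1$, and by (\ref{dc}) the derivative of $s$ at $1$ is $\Lambda/\Theta$.

Let $r(\zeta)$ be the return difference (R4) of the augmented filter. Direct multiplication gives $H_a\Phi_a(I-\zeta\Phi_a)^{-1}B=\Pi/(1-\zeta)$. The matrix inversion lemma then gives
\begin{equation*}
s=\frac{\zeta J\,\Pi}{(1-\zeta)\,r}=\frac{\zeta J\,\Pi\det(I-\zeta\Phi)}{\det(I-\zeta A)} .
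\end{equation*}
Thus the zeros of $s$ in the open disc are the $\zeta_i$ and one more at $0$. On the circle, (R4) reads $R|r|^2=\Sigma+\Theta|\Pi|^2/|1-\zeta|^2$. Since $J^2R=\Theta$,
\begin{equation*}
|s|^{-2}=1+|1-\zeta|^2\,\Sigma/(\Theta|\Pi|^2).
\end{equation*}
For $t<1$ close to $1$, the Poisson--Jensen formula\footnote{See Fang et al.\ \cite{Fang} for a related use of this formula with the Kalman--Bucy filter.} gives
\begin{equation*}
\log s(t)=\log t+\sum_i\log\left|\frac{t-\zeta_i}{1-\overline{\zeta}_it}\right|
+\frac1{2\pi}\int_{|\zeta|=1}\frac{1-t^2}{|\zeta-t|^2}\log|s(\zeta)|\,|d\zeta| .
\end{equation*}
Divide by $t-1$ and let $t\uparrow1$. Dominated convergence applies, because $|\zeta-t|\geq|\zeta-1|/2$ and $\log|s|$ is integrable on the circle and $O(|1-\zeta|^2)$ near $1$. The result is (\ref{int}). The solution is unique because $\Theta$ times the right side is strictly increasing in $\Theta$. \hfill$\square$

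\subsection{Numerical Examples}

\subsubsection*{a. The $\alpha$-$\beta$ filter with both kinds of bias}

Let $\lambda_1$ be an acceleration and $\lambda_2$ a position bias, with $\Lambda=\diag(\Lambda_1,\Lambda_2)$ and $Q=\diag(0,q)$. Take $H=[1\ 0]$, $W=[0\ 1]$ and
\begin{equation*}
\Phi=\begin{bmatrix}1&T\\0&1\end{bmatrix},\qquad
G=\begin{bmatrix}T^2/2&0\\T&0\end{bmatrix},\qquad
K=\begin{bmatrix}\alpha\\ \beta/T\end{bmatrix}.
\end{equation*}
The position bias is invisible, with $D_\circ=(-1,0)'$. It adds $\Lambda_2$ to the steady-state position variance for every stabilizing gain, and it has no effect on the steady-state gain. In this model, therefore, the goals of \cite{MR} and \cite{SGY} do not compete, although \cite{SGY} expected that they would.

For the acceleration, $D_+=D$ gives $E_1=T^2/\beta$ and $D_1=\left((1-\alpha)T^2/\beta,\ T(\alpha/\beta-\frac12)\right)'$. Put $\rho=qT^2/N$, $\gamma=\Lambda_1T^4/N$ and $h=\alpha\beta(4-2\alpha-\beta)$. The Liapunov equation for $M$ is solved in \cite{SGY}, with the result
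\begin{align*}
hM^-_{11}/N&=\beta(2\alpha^2+2\beta+\alpha\beta)+\rho(2-\alpha),\\
hTM^-_{21}/N&=\beta^2(2\alpha+\beta)+\rho(2\alpha+\beta-\alpha\beta-\alpha^2).
\end{align*}
Substituting in (\ref{orth}) yields
\begin{align*}
\beta\left(2\alpha^2-(2-\alpha)\beta\right)&=(1-\alpha)\left((2-\alpha)\rho+\gamma h/\beta^2\right),\\
\beta^2(2\alpha+\beta)&=(2\alpha-\alpha^2-\beta)\rho+(\alpha-\beta/2)\,\gamma h/\beta^2 .
\end{align*}
Let $\rho,\gamma\geq0$, not both zero, and omit $\lambda_1$ if $\gamma=0$. By Theorem \ref{main}, these equations have exactly one solution in the stability triangle $\alpha>0$, $\beta>0$, $2\alpha+\beta<4$. Three exact solutions are shown below.

\begin{center}
\begin{tabular}{|cc|cc|}
\hline
$\rho$&$\gamma$&$\alpha$&$\beta$\\ \hline
$2$&$0$&$2\sqrt2-2$&$2-\sqrt2$\\
$0$&$1/3$&$3/4$&$1/2$\\
$1.1125$&$0.1375$&$0.8$&$0.55$\\ \hline
\end{tabular}
\end{center}

For $\gamma=0$ the solution is the ordinary Kalman gain, given by $\beta=\alpha^2/(2-\alpha)$ and $\beta^2=\rho(1-\alpha)$. The $\alpha$-$\beta$ relation tabulated in \cite{SGY} is the quotient of the two gain equations, so for each $\rho$ it describes a curve. Only one point of that curve is a steady state.

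\subsubsection*{b. Biases that vary in time}

Replace $\lambda$ in (\ref{model}) by a stationary Gauss--Markov process $\lambda(k)$ with covariance $I$ and transition matrix $\Psi$. The gain is still chosen to make the updated error uncorrelated with $\nu$. We show that \emph{whenever $\Psi$ is invertible and is not a multiple of $I$, there is a scalar plant with $H=1$ and $Q,N>0$ that has at least three stabilizing steady states.} Two biases with different time constants are enough.

Choose a row $W\neq0$ that is not a left eigenvector of $\Psi$, and a column $y$ with $Wy=0$ and $W\Psi y=1$. Define the row $V$ by $W'+\Psi V'=y$. For $a\geq1$, take $\Phi=a$, $G=V+aW$, $Q=1$ and $N=a^{-2}$. For a constant gain with $f=a(1-K)\in(-1,1)$, the residual obeys
\begin{equation*}
\nu(k+1)=f\nu(k)+W\lambda(k+1)+V\lambda(k)+m(k)+n(k+1)-a\,n(k).
\end{equation*}
Its stationary variance $R(f)$ is at least $1/(1-f^2)$. For fixed $f$, it is bounded uniformly in $a$. The covariance of $\nu(k)$ with $W\lambda(k)$ is
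\begin{equation*}
\chi(f)=W(I-f\Psi)^{-1}y=f+O(f^2),\qquad|\chi(f)|\leq\|W\|\sqrt{R(f)} .
\end{equation*}
The updated error is $(1-K)\nu-W\lambda-n$. So we have a steady state exactly when
\begin{equation*}
\varphi(f)=fR(f)/a-\chi(f)-a^{-2}=0 .
\end{equation*}
Fix a small $f_0>0$, and then take $a$ so large that $\varphi(-f_0)>0>\varphi(f_0)$. Since $\varphi(f)\to\pm\infty$ as $f\to\pm1$, the continuous function $\varphi$ has at least three zeros.

\section{The Time-Varying Filter For Unknown Constant Bias}

We return to constant biases. The steady-state calculation in \cite{SGY} takes the limit of (\ref{rec}) without proving that it exists. In this section, we prove that it exists for that model and for two general classes of models, and we show that it can fail to exist. The stability argument follows the Liapunov method of Anderson and Moore \cite{AM81}. A subscript $k$ marks the step from $(M_k,D_k)$ to $(M_{k+1},D_{k+1})$, and a bar marks the steady state.

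\begin{theorem}
\label{run}
Let $N>0$ and $\Lambda>0$, let $(\Phi,H)$ be detectable, and let $(\Phi,Q^{1/2})$ be stabilizable. From every initial $(M_0,D_0)$ with $M_0\geq0$, the covariances and gains in (\ref{rec}) are bounded, and $\|F_{k-1}\cdots F_j\|\leq c\,\theta^{k-j}$ for some $c$, some $\theta<1$ and all $k>j$. The recursion converges to the steady state if either
\begin{enumerate}
\item[(i)] every bias is invisible, or
\item[(ii)] $\|\Lambda\|\leq\epsilon_0$, where $\epsilon_0>0$ depends only on $\Phi,G,H,W,Q,N$.
\end{enumerate}
\end{theorem}

The $\alpha$-$\beta$ model of \cite{SGY}, with $q>0$, falls under (i). The next two subsections give the proof.

\subsection{Filter Stability - General Case}

The pair $(\Phi,H\Phi)$ is detectable, so there is a gain $\widetilde K$ for which $\widetilde F=(I-\widetilde KH)\Phi$ is stable. With this gain, the next error would be the sum of $\widetilde F\varepsilon$, a fixed matrix times $\lambda$, and noise. The actual gain does at least as well. Hence, for $\eta>0$,
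\begin{equation*}
S_{k+1}\leq(1+\eta)\widetilde FS_k\widetilde F'+c_\eta(1+\|\Lambda\|)I .
\end{equation*}
Choose $\eta$ so that $\sqrt{1+\eta}\,\widetilde F$ is stable. Then $\|S_k\|\leq c$ from some time $k_0$ on. Here and below, $c$ denotes constants that depend only on the plant and on an upper bound for $\|\Lambda\|$. Only $k_0$ depends on the initial condition. The gains are bounded because $K_kNK_k'\leq S_{k+1}$.

Fix $k>k_0$ and a vector $w_k$, and put $w_j=F_j'w_{j+1}$ for $k_0\leq j<k$. Summing the equation for $M_+$ gives
\begin{equation}
\sum_{j=k_0}^{k-1}\left(|Q^{1/2}L_j'w_{j+1}|^2+|N^{1/2}K_j'w_{j+1}|^2\right)\leq w_k'M_kw_k\leq c|w_k|^2. \label{energy}
\end{equation}
Choose $Z$ such that $\Phi_0=\Phi-Q^{1/2}Z$ is stable. Since $F_j=\Phi_0-K_jH\Phi_0+L_jQ^{1/2}Z$, we have
\begin{equation*}
w_j=\Phi_0'w_{j+1}-\Phi_0'H'K_j'w_{j+1}+Z'Q^{1/2}L_j'w_{j+1}.
\end{equation*}
This is a stable time-invariant system, and (\ref{energy}) bounds the sum of the squares of its input. So $\sigma_i=\sum_{j=k_0}^{i}|w_j|^2$ satisfies $\sigma_k\leq c|w_k|^2$, where we may take $c>1$.

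The same argument started at $i$ gives $\sigma_i\leq c(\sigma_i-\sigma_{i-1})$, that is, $\sigma_{i-1}\leq(1-1/c)\sigma_i$. Therefore
\begin{equation}
\|F_{k-1}\cdots F_j\|^2\leq c\,(1-1/c)^{k-j},\qquad k>j\geq k_0. \label{exp}
\end{equation}
The steps before $k_0$ change only the leading constant.

\subsection{Filter Convergence - Invisible Or Small Bias}

Let $U=D_+\Lambda E'$. By (\ref{orth}), $M_+=LM^-+UK'$. For any second gain $\widetilde K$ we then have
\begin{equation*}
LM^-(I-\widetilde KH)'+KN\widetilde K'=M_++U(\widetilde K-K)' .
\end{equation*}
Use this at step $k$ with $\widetilde K=\overline K$, and use its transpose at the steady state with $\widetilde K=K_k$. Subtracting gives the first equation below. The second follows directly from (\ref{rec}).
\begin{align}
M_{k+1}-\overline M&=F_k(M_k-\overline M)\overline F'+U_k(K_k-\overline K)'+(K_k-\overline K)\overline U', \label{dM}\\
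D_{k+1}-\overline D&=F_k(D_k-\overline D)-(K_k-\overline K)\overline E. \label{dD}
\end{align}

In case (i), $\overline E=0$ and $\overline U=0$. By (\ref{D2}) and (\ref{exp}), the quantities $D_k-\overline D$, $E_k$ and $U_k$ tend to zero exponentially. By (\ref{dM}), so does $M_k-\overline M$.

In case (ii), let $\epsilon=\|\Lambda\|\leq1$. Since $D_{k+1}=F_kD_k+L_kG-K_kW$, the bound (\ref{exp}) gives $\|M_k\|+\|D_k\|\leq c$ from some time $k_1\geq k_0$ on. The steady state is itself a trajectory, so it obeys the same bounds, including (\ref{exp}). For $k\geq k_1$, the formula for $K$ and the bound $R\geq N$ give
\begin{equation*}
\|K_k-\overline K\|\leq c\left(\|M_k-\overline M\|+\epsilon\|D_k-\overline D\|\right),\qquad\|U_k\|+\|\overline U\|\leq c\epsilon .
\end{equation*}
Let $\sigma_M$ and $\sigma_D$ be the sums of $\|M_k-\overline M\|$ and $\|D_k-\overline D\|$ over $k_1\leq k\leq k_2$. Solving (\ref{dM}) and (\ref{dD}) by variation of constants and using (\ref{exp}), we obtain
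\begin{equation*}
\sigma_M\leq c+c\epsilon(\sigma_M+\epsilon\sigma_D),\qquad\sigma_D\leq c+c(\sigma_M+\epsilon\sigma_D),
\end{equation*}
with $c$ independent of $\epsilon$ and $k_2$. For small $\epsilon$, both sums stay bounded as $k_2\to\infty$, so their terms tend to zero. This proves Theorem \ref{run}. \hfill$\square$

\subsection{Numerical Example}

Convergence does not hold in general. Consider the scalar model
\begin{equation*}
\Phi=a\neq0,\qquad G=a/2-1,\qquad H=W=\Lambda=1 .
\end{equation*}
For $a=2$ the bias is purely a measurement bias, and for $a=1/2$ the plant is stable.

First let $N=0$. The updated error is $(1-K)\nu-\lambda$, and it is uncorrelated with $\nu$. Hence $D_+=-S_+$ and $S_+=1-E^2/R$. From the second step on we therefore have $D=-S$, and $\nu=a\varepsilon+(a/2)\lambda+m$ gives
\begin{equation*}
E=a\left(\tfrac12-S\right),\qquad R=a^2/4+Q .
\end{equation*}
In terms of $y=2S-1$, the recursion is
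\begin{equation}
y_+=1-\kappa y^2,\qquad\kappa=\frac{2a^2}{a^2+4Q}. \label{quad}
\end{equation}
For $Q=0$ this is the chaotic logistic map $S_+=4S(1-S)$.

As $Q$ ranges over $(0,\infty)$, the parameter $\kappa$ ranges over $(0,2)$. The fixed point has multiplier $1-\sqrt{1+4\kappa}$, so it is unstable for $\kappa>3/4$. At $\kappa=1$ there is an attracting cycle on which $S$ alternates between $1/2$ and $1$. More generally, for each $j\geq2$ there is a $\kappa\in(0,2)$ for which $y=0$ has least period $j$ under (\ref{quad}); see Collet and Eckmann \cite{CE}.

These cycles persist when $N>0$. For $Q>0$, the map (\ref{rec}) is smooth in $(M,D,N)$ near such a cycle. At $N=0$ its image lies in the curve $D=-S$, so both eigenvalues of the derivative of its $j$th iterate are zero on the cycle. By the implicit function theorem, an attracting cycle of least period $j$ exists for all small $N>0$. It attracts nearby points with $M\geq0$, and so it lies in that closed invariant set.

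Thus, under the standing hypotheses of Theorem \ref{run}, the covariance recursion can have an attracting cycle of any period $j\geq2$.

\section{Summary and Conclusions}

We proved that the reduced-state filter for constant biases has exactly one steady state, and that its gain is stabilizing, under (A1), (A2) and $N,\Lambda>0$. With stabilizability the running filter is exponentially stable, and it converges when the biases are invisible or small. The examples show that convergence can fail for other constant biases, and that uniqueness can fail for Gauss--Markov biases. We have not characterized all the models for which the recursion converges.

Since propagating the covariance may never produce the steady-state gain, the gain can instead be computed in these stages:

1. Normalize the bias covariance and remove the invisible biases, using (\ref{invis}). If none remain, use the ordinary Kalman gain.

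2. Find the drift covariance $\overline{\Theta}$ from the iteration (\ref{iter}) or, for a scalar measurement, from (\ref{int}).

3. Solve the Riccati equation (\ref{ric}) with this drift, and keep the state block $K$ of its gain.

\section{Appendix: Facts About The Riccati Equation}

Here $\Phi$, $H$, $Q\geq0$ and $N>0$ describe any linear model. For $X\geq0$, put $R=HXH'+N$, $K=XH'R^{-1}$ and $\mathcal{U}(X)=(I-KH)X$.

\begin{description}
\item[(R1)] Completing the square gives, for every gain $\widetilde K$,
\begin{equation*}
(I-\widetilde KH)X(I-\widetilde KH)'+\widetilde KN\widetilde K'=\mathcal{U}(X)+(\widetilde K-K)R(\widetilde K-K)'.
\end{equation*}

\item[(R2)] Since $\mathcal{U}(X)H'=KN$, we have
\begin{equation*}
\mathcal{U}(X_1)-\mathcal{U}(X_2)=(I-K_1H)(X_1-X_2)(I-K_2H)'.
\end{equation*}

\item[(R3)] If $(\Phi,H)$ is detectable and $(\Phi,Q^{1/2})$ is stabilizable, then $X=\Phi\,\mathcal{U}(X)\Phi'+Q$ has exactly one solution $X\geq0$. For this solution, $(I-KH)\Phi$ is stable \cite[Chapter 4]{AM}.

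\item[(R4)] For that solution and a scalar measurement, the return difference
\begin{equation*}
r(\zeta)=1+\zeta H\Phi(I-\zeta\Phi)^{-1}K=\frac{\det\left(I-\zeta(I-KH)\Phi\right)}{\det(I-\zeta\Phi)}
\end{equation*}
satisfies $R|r(\zeta)|^2=N+\|H(I-\zeta\Phi)^{-1}Q^{1/2}\|^2$ on the unit circle, away from its poles \cite[Chapter 4]{AM}.
\end{description}

\begin{thebibliography}{99}

\bibitem{SGY} D. Serakos, J. E. Gray and H. Youssef, ``Topics in mitigating radar bias,'' arXiv:0810.4326, 2008.

\bibitem{MR} P. Mookerjee and F. Reifler, ``Reduced state estimator for systems with parametric inputs,'' \textit{IEEE Trans. Aerospace and Electronic Systems}, vol. 40, 2004.

\bibitem{Schmidt} S. F. Schmidt, ``Application of state-space methods to navigation problems,'' \textit{Advances in Control Systems}, vol. 3, 1966.

\bibitem{Jaz} A. H. Jazwinski, \textit{Stochastic Processes and Filtering Theory}, Academic Press, 1970.

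\bibitem{Nov} R. Y. Novoselov, S. M. Herman, S. M. Gadaleta and A. B. Poore, ``Mitigating the effects of residual biases with Schmidt-Kalman filtering,'' \textit{Proc. International Conference on Information Fusion}, 2005.

\bibitem{Chan} J. Chandrasekar, D. S. Bernstein, O. Barrero and B. L. R. De Moor, ``Kalman filtering with constrained output injection,'' \textit{International Journal of Control}, vol. 80, pp. 1863--1879, 2007.

\bibitem{ZD} R. Zanetti and C. D'Souza, ``Recursive implementations of the Schmidt-Kalman `consider' filter,'' \textit{Journal of the Astronautical Sciences}, vol. 60, 2013.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \textit{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.

\bibitem{Fang} S. Fang, H. Ishii, J. Chen and K. H. Johansson, ``A frequency-domain characterization of optimal error covariance for the Kalman-Bucy filter,'' arXiv:1807.08604, 2018.

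\bibitem{AM81} B. D. O. Anderson and J. B. Moore, ``Detectability and stabilizability of time-varying discrete-time linear systems,'' \textit{SIAM Journal on Control and Optimization}, vol. 19, 1981.

\bibitem{CE} P. Collet and J.-P. Eckmann, \textit{Iterated Maps on the Interval as Dynamical Systems}, Birkh\"auser, 1980.

\bibitem{AM} B. D. O. Anderson and J. B. Moore, \textit{Optimal Filtering}, Prentice-Hall, 1979.

\end{thebibliography}

\end{document}
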